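# The Approximation Threshold of Truncated Variational Expectation Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the objective of truncated variational expectation maximization can be maximized in polynomial time. We study mixture models with given components and unknown mixing proportions. Their log-likelihood is concave, so any difficulty is due to truncation. For all $S\le M$ we identify a constant $\tau(S,M)$ with two properties. An efficient randomized algorithm that keeps $M$ states per data point comes within $\tau(S,M)+\varepsilon$ nats per data point of the best free energy attainable with $S$ states, and coming within $\tau(S,M)-\varepsilon$ is NP-hard. For 'hard EM' the constant equals one. For $S=M$ it never falls below $\log(1+b)=0.308\ldots$, where $\sum_{k\ge0}\log(b+k)/k!=0$, and it converges to this value. The same barrier persists if $C^{1-\varepsilon}$ of the $C$ components are kept. A large surplus of states lowers the threshold to $(1+o(1))S/(2M)$. The algorithm rests on the fact that the truncated free energy becomes concave when the mixing proportions are drawn from a Poisson model.

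## 1 Introduction

Truncated variational EM (TV-EM; Lücke, 2016) trains a generative model by keeping a small set of latent states for each data point and ignoring all others. With one state it is 'hard EM' (Celeux and Govaert, 1992), and with all states it is exact EM. Intermediate sizes are used to train very large mixture models (Hughes and Sudderth, 2016; Salwig et al., 2025). Lücke (2016) gives a closed form for the corresponding free energy and proves that TV-EM never decreases it. For mixture models he also shows that the E-step can be solved exactly.

These results do not bound the distance between the final free energy and its global maximum. We ask how far any efficient method can improve on them, whether by better initialization, by better E-steps, or by a different algorithm altogether.

To separate the effect of truncation from the difficulty of the model, we take the components of a mixture as given and learn the mixing proportions. Maximum likelihood is then a convex problem. After truncation the problem turns out to have a sharp approximation threshold, which stays bounded away from zero as the number of retained states grows.

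Sec. 2 states the problem and the results, and Sec. 3 discusses earlier work. Sec. 4 derives the algorithm, Sec. 5 proves the matching lower bound, and Sec. 6 evaluates the threshold. Sec. 7 applies the results to Gaussian mixtures, to 'hard EM' and to multiple-cause models, and Sec. 8 discusses their scope.

## 2 Global Optimization of Truncated Free Energies – Summary of the Results

### 2.1 Problem Description and Notation

A mixture with $C$ given components and $N$ data points is described by the matrix $a_{nc}=p(\vec y^{\,(n)}\mid c)$. We assume rational entries and no vanishing row. The parameters are the proportions $\pi$ in the probability simplex $\Delta_C$. As proportions may be zero, the problem includes the selection of components from a finite dictionary.

For a family of non-negative numbers, padded with zeros if necessary, let $T_M$ be the sum of its $M$ largest members. This sum is monotone and subadditive. It does not decrease if several members are *merged*, that is, replaced by their sum. By Props. 3 and 7 of Lücke (2016), the free energy per data point after a full E-step with $M$ states is

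$$
\mathcal F_M(\pi)=\frac1N\sum_{n=1}^N\log T_M\big((\pi_c a_{nc})_{c\le C}\big),\qquad \mathcal F_M^*=\max_{\pi\in\Delta_C}\mathcal F_M(\pi). \tag{1}
$$

For $M=C$ this is the log-likelihood per data point. Rescaling a row of the matrix shifts all $\mathcal F_M$ by the same constant.

For $S\le M$, an algorithm has *error $x$* if on every input it returns $\pi$ with $\mathbb E\,\mathcal F_M(\pi)\ge\mathcal F_S^*-x$. The case $S=M$ is the global optimization of the TV-EM objective. The case $S<M$ measures the benefit of spare states.

Logarithms are natural. We will repeatedly use

$$
\log(1+x)\le\sqrt x\quad(x\ge0),\qquad \log y=\int_0^\infty\frac{e^{-s}-e^{-sy}}{s}\,ds\quad(y>0). \tag{2}
$$

### 2.2 The Threshold

Let $\nu$ be a measure on $(0,\infty)$ with finite first moment $\int t\,\nu(dt)$. We call $\nu$ a *profile* if this moment is at most one. Let $\mathcal P_1,\dots,\mathcal P_S$ be independent Poisson processes with intensity $\nu$, with points counted by multiplicity. For $q\in\Delta_S$ put

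$$
X(q,\nu)=T_M\big((q_i t)_{i\le S,\ t\in\mathcal P_i}\big),\qquad \ell(q,\nu)=-\mathbb E\log X(q,\nu).
$$

Here $q$ plays the role of a truncated posterior, and $X$ is the mass retained when each of its states is replaced by a random collection of rescaled copies. For a profile we have $\mathbb EX\le1$, and hence $\ell\in[0,\infty]$. We define

$$
\tau(S,M)=\sup_{J\ge1,\ q^1,\dots,q^J\in\Delta_S}\ \ \inf_{\nu\text{ profile}}\ \ \frac1J\sum_{j=1}^J\ell(q^j,\nu). \tag{3}
$$

One family of measures will be used throughout. Let $\nu_\kappa(dt)=dt/t$ on $(0,\kappa)$. Its first moment is $\kappa$, and the largest point of the corresponding process is $\kappa U$ with $U$ uniform on $(0,1)$. Keeping the largest point of each process gives $X(q,\nu_\kappa)\ge\kappa\sum_iq_iU_i$. By concavity of the logarithm,

$$
\mathbb E\log X(q,\nu_\kappa)\ge\log\kappa-1. \tag{4}
$$

In particular $\tau(S,M)\le1$.

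Finally, let $P_\lambda$ be Poisson with mean $\lambda>0$, and define $b_\lambda\in(0,1)$ and $\sigma(\lambda)$ by

$$
\mathbb E\log\big(b_\lambda+P_\lambda/\lambda\big)=0,\qquad \sigma(\lambda)=\log(1+b_\lambda). \tag{5}
$$

The expectation is jointly continuous in $b$ and $\lambda$. It increases strictly from $-\infty$ to a positive value as $b$ runs from $0$ to $1$. Thus $b_\lambda$ is well defined and continuous. Numerically, $\sigma(1)\approx0.308$ and $\sigma(2)\approx0.207$.

Our results are the following.

**(A)** One randomized algorithm, polynomial in the input size and in $1/\varepsilon$, has error $\tau(S,M)+\varepsilon$ for all $S\le M\le C$ (Prop. 2).

**(B)** For all fixed $S\le M$ and $\varepsilon>0$, achieving error $\tau(S,M)-\varepsilon$ is NP-hard (Prop. 3). Unless NP = RP, the constant (3) is therefore the exact threshold.

**(C)** We have $\tau(1,1)=1$ and $\tau(S,M)\ge\sigma(M/S)$. As $M\to\infty$, the ratio $\tau(S,M)/\sigma(M/S)$ tends to one uniformly in $S$. Moreover, $\sigma(\lambda)\sim1/(2\lambda)$ for large $\lambda$ (Props. 4 and 5).

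**(D)** For a fixed ratio $\lambda=M/S$, error $\sigma(\lambda)-\varepsilon$ remains NP-hard when $S\ge C^{1-\varepsilon}$ (Prop. 6). By (A) and (C), this is sharp as well.

## 3 Related Work

The closest result concerns $S=M=1$ and matrices with entries in $\{0,1\}$. Maximizing (1) is then the minimum entropy set cover problem of Halperin and Karp (2005). Cardinal et al. (2008) proved that the greedy algorithm solves it within one nat and that any improvement is NP-hard. The lower bound in (B) for $S=M=1$ is thus due to them. Cohen and Smith (2010) proved hardness of the 'hard EM' objective for grammars. We know of no earlier global approximation guarantee or inapproximability constant for (1) with $1<M<C$.

Thresholds defined by Poisson variables are known for multi-coverage and concave coverage problems (Barman et al., 2020, 2021; Dudycz et al., 2020; Fahrbach et al., 2026). Those problems select a prescribed number of sets, and the reward of an element depends on how often it is covered. In (1) the weights are arbitrary real numbers, their number is free, and the reward is unbounded below. This is why (3) optimizes over a whole profile and over lists of posteriors. Our reductions use the partition systems of Feige (1998) and follow the Label Cover scheme of Dudycz et al. (2020) and Barman et al. (2021).

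The idea of directly maximizing the expected value of a Poisson rounding is due to Dughmi et al. (2011), as is the use of discrete Hessians to prove concavity. Their theorem covers weighted matroid rank functions such as $T_M$. Prop. 1 supplies the corresponding statement for the logarithm of $T_M$. Reweighting by the points of a Poisson process also underlies the functional representation of Li and El Gamal (2018). That line of work (see Li, 2026) bounds the information-theoretic cost of deterministic assignments, whereas our question is computational.

## 4 Optimization with Random Mixing Proportions

### 4.1 A Concave Free Energy

The function $\mathcal F_M$ is a maximum of concave functions and is in general not concave. Averaging over Poisson numbers of copies of the states restores concavity.

**Proposition 1.** Let $I$ be a finite set, let $v_k\ge0$ for $k\in I$, and let $\eta>0$. For $z\in\mathbb N_0^I$ let $T(z)$ be the value of $T_M$ on the family with $z_k$ copies of $v_k$. If the $Z_k$ are independent Poisson variables with means $x_k$, then $\mathbb E\log(\eta+T(Z))$ is a concave function of $x\in[0,\infty)^I$.

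**Proof.** Let $f=\log(\eta+T)$, which is bounded, and let $1_k$ denote a unit vector. Differentiating the Poisson probabilities gives

$$
\partial_k\,\mathbb Ef(Z)=\mathbb E\big[f(Z+1_k)-f(Z)\big]. \tag{6}
$$

The Hessian is therefore the expectation, at $z=Z$, of the matrix

$$
\mathcal H_{jk}=f(z+1_j+1_k)-f(z+1_j)-f(z+1_k)+f(z).
$$

We show that this matrix is negative semidefinite for every $z$.

Let $v_{(M)}$ and $v_{(M-1)}$ be the $M$-th and $(M-1)$-th largest members of the family given by $z$, with $v_{(0)}=\infty$. Put

$$
d_k=(v_k-v_{(M)})^+,\qquad m_k=\min\{d_k,\ v_{(M-1)}-v_{(M)}\}.
$$

Inserting a copy of $v_j$ raises $T$ by $d_j$ and raises the $M$-th largest member by $m_j$. Inserting a copy of $v_k$ afterwards raises $T$ by $(d_k-m_j)^+=d_k-\min\{m_j,m_k\}$. Hence, also for $j=k$,

$$
T(z+1_j+1_k)=T(z)+d_j+d_k-\min\{m_j,m_k\}.
$$

By (2) it follows that $\mathcal H=-\int_0^\infty e^{-s(\eta+T(z))}K_s\,ds/s$, where

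$$
K_s(j,k)=(1-e^{-sd_j})(1-e^{-sd_k})+e^{-sd_j}e^{-sd_k}\big(e^{s\min\{m_j,m_k\}}-1\big).
$$

The first term is positive semidefinite. So is the second, because

$$
e^{s\min\{m_j,m_k\}}-1=\int_0^\infty se^{sr}\,\mathbf 1[r<m_j]\,\mathbf 1[r<m_k]\,dr. \qquad\square
$$

### 4.2 The Algorithm

Fix $M\le C$ and $\varepsilon\in(0,1/2]$, and scale each row of the matrix to have maximum one. Put

$$
\eta=\frac{\varepsilon^2}{C},\qquad w_-=\frac{\eta}{M},\qquad w_+=\frac1{\varepsilon^2\eta}.
$$

Let $W$ consist of the numbers $w_-(1+\varepsilon)^i\le w_+$ with $i\in\mathbb N_0$. An *item* $k=(c,w)\in I=[C]\times W$ stands for a copy of component $c$ with weight $w_k=w$. Its value for data point $n$ is $wa_{nc}$. Let $T^{(n)}(z)$ be the function of Prop. 1 for these values.

For a probability vector $u$ on $I$, we write $Z\sim u$ if the $Z_k$ are independent Poisson variables with means $u_k/w_k$. The expected total weight is then one. Define

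$$
f(z)=\frac1N\sum_n\log\big(\eta+T^{(n)}(z)\big),\qquad \Phi(u)=\mathbb E_{Z\sim u}f(Z).
$$

**Algorithm 1.** Set $\gamma=4\varepsilon\eta^2$ and $Q=\lceil\log|I|/(2\varepsilon^2\eta^2)\rceil$, and let $u^1$ be uniform.

1. For $r=1,\dots,Q$: draw $Z\sim u^r$, compute $G^r_k=(f(Z+1_k)-f(Z))/w_k$ for all $k$, and set $u^{r+1}_k\propto u^r_k\exp(\gamma G^r_k)$.
2. Draw $Z\sim\bar u$, where $\bar u=\frac1Q\sum_{r\le Q}u^r$, and put $\tilde\pi_c=\varepsilon/C+\sum_{w}wZ_{(c,w)}$.
3. Return $\pi=\tilde\pi/\sum_c\tilde\pi_c$.

Each iteration amounts to one truncated E-step for a randomly drawn prior. The number of items, the number of iterations and the Poisson means are polynomial in $C$ and $1/\varepsilon$. We analyze the algorithm in exact arithmetic. As $f$, the $G^r_k$ and $\mathcal F_M(\pi)$ are polynomially bounded, polynomially many bits make rounding and sampling errors negligible.

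**Proposition 2.** For every $S\le M$, Algorithm 1 satisfies $\mathbb E\,\mathcal F_M(\pi)\ge\mathcal F_S^*-\tau(S,M)-5\varepsilon$.

**Proof.** *Step 1: $\mathbb E\,\mathcal F_M(\pi)\ge\mathbb E\,\Phi(\bar u)-2\varepsilon$.* Merging the copies of each component shows that $T_M((\tilde\pi_ca_{nc})_c)\ge T^{(n)}(Z)$. The left side is also at least $\varepsilon/C=\eta/\varepsilon$. Hence

$$
\eta+T^{(n)}(Z)\le(1+\varepsilon)\,T_M\big((\tilde\pi_ca_{nc})_c\big).
$$

The normalization costs $\mathbb E\log\sum_c\tilde\pi_c\le\log(1+\varepsilon)$.

*Step 2: $\mathbb E\,\Phi(\bar u)\ge\max\Phi-\varepsilon$.* By Prop. 1 the function $\Phi$ is concave, and by (6) the vector $G^r$ has conditional mean $\nabla\Phi(u^r)$. Item $k$ raises each $T^{(n)}$ by at most $w_k$, so $0\le G_k^r\le1/\eta$. For gains in this range, the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Thm. 2.2) states that

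$$
\frac1Q\sum_{r=1}^Q\langle G^r,u-u^r\rangle\le\frac{\log|I|}{\gamma Q}+\frac{\gamma}{8\eta^2}\le\varepsilon
$$

for every probability vector $u$. Taking expectations and using concavity proves the claim.

*Step 3: $\max\Phi\ge\mathcal F_S^*-\tau(S,M)-2\varepsilon$.* Let $\pi^*$ maximize $\mathcal F_S$. Write the $S$ largest joints $\pi^*_ca_{nc}$ of data point $n$ as $B_nq^n_1,\dots,B_nq^n_S$ with $q^n\in\Delta_S$. Then $\mathcal F_S^*=\frac1N\sum_n\log B_n$.

Let $\nu$ be any profile. For each component $c$, draw an independent Poisson process with intensity $\nu$. For each of its points $t$, create a copy of $c$ with weight $\pi_c^*t$. Let $Y_n$ be the sum of the $M$ largest values of these copies for data point $n$. Using only the $S$ components just selected gives

$$
\mathbb E\log Y_n\ge\log B_n-\ell(q^n,\nu).
$$

Now delete all copies with weight outside $[w_-,w_+]$, and round the other weights down to $W$. The resulting counts $Z_k$ are independent Poisson variables whose means $x_k$ satisfy $\sum_kx_kw_k\le1$. Since $f$ is monotone, $\mathbb Ef(Z)\le\max\Phi$.

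Let $D$ be the total weight of the deleted copies heavier than $w_+$. Then

$$
Y_n\le(1+\varepsilon)T^{(n)}(Z)+Mw_-+D\le(1+\varepsilon)\big(\eta+T^{(n)}(Z)\big)(1+D/\eta).
$$

Either $D=0$ or $D>w_+$, so $\log(1+D/\eta)\le\sqrt{D/\eta}\le D/\sqrt{\eta w_+}=\varepsilon D$. As $\mathbb ED\le1$, we obtain

$$
\max\Phi\ge\mathcal F_S^*-\frac1N\sum_n\ell(q^n,\nu)-2\varepsilon.
$$

By (3), the infimum of the average over all profiles is at most $\tau(S,M)$. $\square$

The algorithm needs neither $S$ nor a good profile. Both occur only in the analysis.

## 5 A Matching Lower Bound

### 5.1 Mixture Models from Label Cover

An instance of $h$-ary Label Cover consists of a regular $h$-uniform hypergraph $(V,\mathcal E)$ and of maps $\phi_{e,v}:[L]\to[R]$ for $v\in e\in\mathcal E$. A labeling $l:V\to[L]$ *strongly* satisfies $e$ if all $h$ values $\phi_{e,v}(l(v))$ coincide. It *weakly* satisfies $e$ if at least two of them coincide. We use the following result (Barman et al., 2021, Prop. 3.2 of the arXiv version).

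> For every $h\ge2$ and $\rho>0$ there is a constant $R$ for which it is NP-hard to distinguish two cases. YES: some labeling strongly satisfies all edges. NO: no labeling weakly satisfies more than a fraction $\rho$ of the edges.

Order the vertices of each edge. Let $q^1,\dots,q^J$ be probability vectors of length at most $h$, padded with zeros and read as functions on $\mathbb Z_h=\{1,\dots,h\}$. We introduce a component $c=(v,l)$ for each vertex and label. We introduce a data point $n=(e,j,\xi)$ for each edge $e$, index $j\le J$ and vector $\xi\in\mathbb Z_h^R$. Put

$$
\hat a_{nc}=\begin{cases}|V|\;q^j\big(i+\xi_{\phi_{e,v}(l)}\big)&\text{if $v$ is the $i$-th vertex of $e$,}\\ 0&\text{if }v\notin e.\end{cases} \tag{7}
$$

For constant $h$, $R$ and $J$ this matrix has polynomial size. It has three properties.

**(i)** *Every column has mean one.* A vertex lies in a fraction $h/|V|$ of the edges, and $q^j$ has mean $1/h$ on $\mathbb Z_h$.

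**(ii)** *In the YES case, let $\pi$ be uniform on the $|V|$ components $(v,l(v))$. Then the non-zero joints $\pi_c\hat a_{nc}$ of row $(e,j,\xi)$ are the non-zero entries of $q^j$.* Indeed, all vertices of $e$ use the same coordinate $\xi_r$, and $i+\xi_r$ runs through $\mathbb Z_h$.

For a set $\mathcal A$ of components, let $\mathcal A_e$ contain those that belong to vertices of $e$. We say that $e$ has a *collision* if two members of $\mathcal A_e$ at different vertices have the same image $\phi_{e,v}(l)$.

**(iii)** *In the NO case, for every $\mathcal A$ and $K\ge1$, at most a fraction $K^2\rho$ of the edges have both $|\mathcal A_e|\le K$ and a collision.* To see this, let each vertex independently choose a uniformly random one of its labels in $\mathcal A$, or any label if it has none. Each such edge is then weakly satisfied with probability at least $K^{-2}$.

### 5.2 Hardness at the Threshold

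**Proposition 3.** Fix $S\le M$ and $\varepsilon>0$. For positive matrices whose columns have mean one, it is NP-hard to distinguish

$$
\mathcal F_S^*\ge-\varepsilon\qquad\text{from}\qquad\mathcal F_M^*\le-\tau(S,M)+\varepsilon.
$$

**Proof.** Write $\tau=\tau(S,M)$. It suffices to prove the claim for rational $\varepsilon\in(0,1)$, with $5\varepsilon$ in the second inequality.

*Step 1: choice of the posteriors.* By (3) there are $q^1,\dots,q^J\in\Delta_S$ with $\frac1J\sum_j\ell(q^j,\nu)\ge\tau-\varepsilon/2$ for all profiles. Replace each $q^j$ by a rational probability vector that is entrywise at most $(1+\varepsilon/2)q^j$. The average is then still at least $\tau-\varepsilon$.

Put $\eta=\varepsilon^3/S$. We claim that every measure $\nu$ with first moment at most $m$ satisfies

$$
\frac1J\sum_j\mathbb E\log\big(\eta+X(q^j,\nu)\big)\le\log(m+\varepsilon)-\tau+3\varepsilon. \tag{8}
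$$

Superpose independent processes of intensity $\nu_\varepsilon$, and let $X'=X(q^j,\nu+\nu_\varepsilon)$. Then $X'\ge X$. Also $X'\ge\varepsilon U/S$ for a uniform variable $U$, since some entry of $q^j$ is at least $1/S$. Hence

$$
\log(\eta+X)\le\log X'+\sqrt{\eta/X'}\le\log X'+\varepsilon/\sqrt U,
$$

and the last term has mean $2\varepsilon$. Dividing all points by $m+\varepsilon$ turns $\nu+\nu_\varepsilon$ into a profile. This proves (8).

*Step 2: the instance.* Choose, in this order,

$$
\theta=\frac{\eta}{M+1},\qquad\zeta=\frac{\varepsilon^2\eta}{3},\qquad h=\Big\lceil\frac{S^2}{\theta\zeta^2}\Big\rceil,\qquad K=\frac{h}{\theta\zeta},\qquad\rho=\frac{\zeta}{K^2}.
$$

Given a Label Cover instance with parameters $h$ and $\rho$, let $a_{nc}=(1-\theta)\hat a_{nc}+\theta$. The entries are positive and the columns have mean one. In the YES case, (ii) gives $\mathcal F_S^*\ge\log(1-\theta)\ge-\varepsilon$.

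*Step 3: reduction to heavy components.* Consider the NO case and any $\pi$. Put $t_c=|V|\pi_c$, and let $\mathcal A$ be the set of components with $t_c\ge\theta$. Draw a data point $n=(e,j,\xi)$ uniformly, and let

$$
Y=T_M\big((\pi_c\hat a_{nc})_{c\in\mathcal A}\big).
$$

By (i), $\mathbb EY\le1$. Components outside $\mathcal A$ have $\pi_c\hat a_{nc}\le t_c<\theta$, and the added constant contributes at most $\theta$ in total. Therefore

$$
\mathcal F_M(\pi)\le\mathbb E\log(Y+M\theta+\theta)=\mathbb E\log(\eta+Y). \tag{9}
$$

Let $m_e=\frac1h\sum_{v\in e}\sum_lt_{(v,l)}$. By regularity, $\mathbb Em_e=1$. Call $e$ *good* if $m_e\le1/\zeta$ and $e$ has no collision. The first condition implies $|\mathcal A_e|\le hm_e/\theta\le K$. By Markov's inequality and (iii), at most a fraction $2\zeta$ of the edges are not good.

*Step 4: a good edge generates a Poisson process.* Fix a good edge $e$. For $r\in[R]$ let $s_r$ be the sum of $t_c$ over the members of $\mathcal A_e$ with image $r$. We consider only the indices with $s_r>0$, of which there are at most $K$. As there is no collision, all members with image $r$ belong to one vertex, say the $i(r)$-th. Merging them gives

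$$
Y\le T_M\Big(\big(s_r\,q^j(i(r)+\xi_r)\big)_r\Big). \tag{10}
$$

The positions $i(r)+\xi_r$ are independent and uniform on $\mathbb Z_h$. Thus each $s_r$ independently lands in $\{1,\dots,S\}$ with probability $S/h$, and then at a uniform position.

Now let $\nu^{e}=\frac1h\sum_r\delta_{s_r}$, where $\delta_x$ is the unit mass at $x$. Its first moment is at most $m_e$. In $S$ independent Poisson processes of intensity $\nu^e$, each index $r$ contributes a Poisson number of points with mean $S/h$, at independent uniform positions in $\{1,\dots,S\}$. The Bernoulli and Poisson distributions of mean $p$ have total variation distance at most $p^2$. We can therefore couple the right side of (10) with $X(q^j,\nu^e)$ so that they agree except with probability $K(S/h)^2\le\zeta$.

*Step 5: conclusion.* Put $\nu^e=0$ if $e$ is not good, and write $X=X(q^j,\nu^e)$. Then $Y\le X$ outside an event $\mathcal B$ of probability at most $3\zeta$. By (2),

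$$
\log(\eta+Y)\le\log(\eta+X)+\mathbf 1_{\mathcal B}\sqrt{Y/\eta}.
$$

By the Cauchy–Schwarz inequality, the last term has mean at most $\sqrt{3\zeta/\eta}=\varepsilon$. We apply (8) to each edge, and use (9) and Jensen's inequality:

$$
\mathcal F_M(\pi)\le\mathbb E\log(m_e+\varepsilon)-\tau+4\varepsilon\le-\tau+5\varepsilon.\qquad\square
$$

**Corollary 1.** Fix $S\le M$. Unless NP = RP, the infimum of the errors of randomized polynomial-time algorithms is $\tau(S,M)$.

**Proof.** Prop. 2 gives the upper bound. Suppose that an algorithm has error $\tau-3\varepsilon$, and run it on the instances of Prop. 3. Their columns have mean one, so $\mathcal F_M\le0$ by Jensen's inequality. In the YES case $\mathbb E\,\mathcal F_M(\pi)\ge-\tau+2\varepsilon$. Markov's inequality then gives $\mathcal F_M(\pi)>-\tau+3\varepsilon/2$ with probability bounded away from zero. In the NO case $\mathcal F_M(\pi)\le-\tau+\varepsilon$ always. Evaluating $\mathcal F_M(\pi)$ thus decides the instance with one-sided error. $\square$

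## 6 The Value of the Threshold

Two kinds of data points make conflicting demands on a profile. A posterior spread evenly over $S$ states needs the weight to be concentrated on few copies, because otherwise truncation discards it. A posterior concentrated on one state needs the weight to be spread over many copies, because otherwise it fluctuates. The function $\sigma$ is the value of this conflict.

**Proposition 4.** We have $\tau(1,1)=1$, and for all $S\le M$,

$$
\sigma(M/S)\le\tau(S,M)\le\tau(1,\lfloor M/S\rfloor)\le1.
$$

**Proof.** Let $Z_i$ be the sum of the $\lfloor M/S\rfloor$ largest points of $\mathcal P_i$. Then $X(q,\nu)\ge\sum_iq_iZ_i$, so $\mathbb E\log X(q,\nu)\ge\mathbb E\log Z_1$ for every $q$. Together with (4), this gives the upper bounds.

For the lower bounds we may assume that $\nu$ has first moment exactly one, since enlarging the points decreases $\ell$. Let $g(x)=\inf\{t>0:\nu((t,\infty))\le x\}$. This function is non-increasing, and $\int_0^\infty g=1$. If $\Gamma_1<\Gamma_2<\dots$ is a unit-rate Poisson process, the positive values $g(\Gamma_k)$ form a process of intensity $\nu$. For $S=M=1$, Gibbs' inequality gives

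$$
\ell(1,\nu)=-\int_0^\infty e^{-x}\log g(x)\,dx\ \ge\ \int_0^\infty xe^{-x}\,dx=1.
$$

In general, let $\lambda=M/S$ and $\beta=\int_0^\lambda g\in(0,1]$. For the uniform vector $q^{\mathrm{flat}}$ we have

$$
S\,X\le Mg(\lambda)+\sum_i\sum_{t\in\mathcal P_i}(t-g(\lambda))^+ .
$$

The right side has mean $S\beta$. Hence $\ell(q^{\mathrm{flat}},\nu)\ge-\log\beta$.

For $q^{\mathrm{peak}}=(1,0,\dots,0)$ we have $X\le\sum_kg(\Gamma_k)$. Given the number $P_\lambda$ of arrivals in $[0,\lambda]$, this sum has mean $1-\beta+\beta P_\lambda/\lambda$. By Jensen's inequality,

$$
\ell(q^{\mathrm{peak}},\nu)\ge\psi(\beta):=-\mathbb E\log\big(1-\beta+\beta P_\lambda/\lambda\big).
$$

Both $\psi$ and $-\log$ are convex and non-negative on $(0,1]$. By (5), both equal $\sigma(\lambda)$ at $\beta_*=1/(1+b_\lambda)$. Since $\psi(0)=0<\psi(\beta_*)$, the slope of $\psi$ at $\beta_*$ is positive, while that of $-\log$ is negative. Some proper convex combination of the two is therefore minimized at $\beta_*$. Both terms being non-negative, for every $\varepsilon>0$ there is also a rational $\alpha\in(0,1)$ with

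$$
\alpha\psi(\beta)-(1-\alpha)\log\beta\ge\sigma(\lambda)-\varepsilon\qquad\text{for all }\beta\in(0,1]. \tag{11}
$$

It remains to insert into (3) a list in which $q^{\mathrm{peak}}$ and $q^{\mathrm{flat}}$ have frequencies $\alpha$ and $1-\alpha$. $\square$

For large $M$, these two posteriors are the worst case. The next result is proved in Appendix A.

**Proposition 5.** As $\lambda\to\infty$, we have $2\lambda\,\sigma(\lambda)\to1$. As $M\to\infty$,

$$
\max_{S\le M}\ \frac{\tau(S,M)}{\sigma(M/S)}\to1.
$$

The reduction of Prop. 3 needs constant $S$ and $M$. The conflict behind (11) can also be realized when they grow with the input, as we show in Appendix B.

**Proposition 6.** Fix a rational $\lambda\ge1$ and $\varepsilon>0$. Given a positive matrix whose columns have mean one, and integers $S\ge C^{1-\varepsilon}$ and $M=\lambda S$, it is NP-hard to distinguish $\mathcal F_S^*=0$ from $\mathcal F_M^*\le-\sigma(\lambda)+\varepsilon$.

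## 7 Applications

### 7.1 TV-EM for Gaussian Mixtures

Consider $C$ Gaussians with identity covariance, centered at the unit vectors of $\mathbb R^C$. Up to a factor independent of $c$, their densities are $\exp(y_c)$. The data points $y^{(n)}_c=\log a_{nc}$ therefore realize any positive matrix up to known row factors. Rounding the logarithms to precision $\varepsilon$ changes the free energies of that matrix by at most $\varepsilon$. Our lower bounds thus hold for this one Gaussian mixture in each dimension, with the data points as input.

TV-EM by itself can stay far from the threshold. Let $N=C>M$. Put $a_{nc}=1$ if $c-n\in\{0,\dots,M-1\}$ modulo $C$, and $a_{nc}=1/2$ otherwise. By symmetry and concavity, the uniform vector maximizes the likelihood. Near this vector the optimal sets of states are constant, so $\mathcal F_M$ is concave there. By symmetry, the uniform vector is a local maximum of $\mathcal F_M$ and a fixed point of TV-EM. Its free energy is $\log(M/C)$, whereas a single component achieves at least $-\log2$. The error is at least $\log(C/(2M))$.

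If TV-EM is instead started at the output of Algorithm 1, the monotonicity proved by Lücke (2016) preserves the bound of Prop. 2. With this initialization, TV-EM attains the optimal worst-case guarantee.

### 7.2 TV-EM and 'Hard EM'

For $S=M=1$, Prop. 2 gives the guarantee of one nat for arbitrary likelihoods. For $S=1<M$, our results quantify the computational benefit of keeping several winning states. With $M$ states one can efficiently come within $(1+o(1))/(2M)$ of the global optimum of 'hard EM', and no closer.

The second state already helps. The two largest points for $\nu_1$ are $U$ and $UU'$, with independent uniform factors. Hence

$$
\tau(1,2)\le-\mathbb E\log\big(U(1+U')\big)=2-2\log2<0.62.
$$

### 7.3 TV-EM for Multiple-Cause Models

Consider $H$ independent categorical latents, each with its own proportions and its own block of observed variables. The log-likelihood is again concave. Let $\mathcal F_M$ be the free energy that keeps the best $M$ of the $C^H$ joint states.

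**Corollary 2.** For every fixed $\varepsilon>0$, the function $\mathcal F_M$ can be maximized with error $(1+\varepsilon)H+\log M$ in randomized polynomial time. Achieving error $(1-\varepsilon)H-\log M$ is NP-hard.

**Proof.** We have $\mathcal F_1\le\mathcal F_M\le\mathcal F_1+\log M$, and $\mathcal F_1$ is the sum of the one-state free energies of the blocks. For the algorithm, apply Prop. 2 with one state to each block. For the lower bound, use the same matrix in all blocks. A solution with the stated error has error $(1-\varepsilon)H$ for $\mathcal F_1$. Its best block then has error $1-\varepsilon$, which is NP-hard by Prop. 3. $\square$

The threshold is thus asymptotically one nat per latent whenever $\log M=o(H)$.

## 8 Discussion

**Relation to exact EM.** For a fixed model, the free energies increase with the number of states and end at the concave log-likelihood. The worst-case difficulty of maximizing them does not fade in the same way. It is one nat for a single state, at least $0.308$ nats for every fixed number of states, and still $0.308$ nats for $C^{1-\varepsilon}$ states. In this range, the error becomes small only if the algorithm keeps many more states than the solution it is compared with.

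**Relation to partial E-steps.** Lücke (2016) discusses blind search, preselection and sampling as ways to propose new states. Props. 3 and 6 limit all polynomial-time procedures, and hence all such strategies. The E-step of our instances is easy. The difficulty lies in choosing sets of states that suit one common prior.

**Outlook and Conclusion.** We have characterized the best global guarantee that an efficient method can give for the truncated free energy over mixing proportions. The threshold (3) is exact for every fixed $S\le M$, but we have evaluated it explicitly only for $S=M=1$ and for $M\to\infty$. The lower bounds concern worst-case data. The algorithm assumes given components, and its iteration count was chosen for a simple proof. It remains open whether a faster procedure, or one that also learns the components, can exploit the concavity of Prop. 1.

## Appendix A: Proof of Proposition 5

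**Large ratios.** We first show that $\tau(1,m)\le(1+o(1))/(2m)$. Put $\mu=m-m^{2/3}$ and $\kappa=m^{-2}$, and use the profile

$$
\nu=\mu\,\delta_{(1-\kappa)/\mu}+\nu_\kappa .
$$

Let $P$ be the number of points from the first term, and put $D=P/\mu-1$. The event $\mathcal G=\{|P-\mu|\le m^{2/3}\}$ fails with probability $p=\exp(-\Omega(m^{1/3}))$.

On $\mathcal G$ we have $P\le m$, and hence $X\ge(1-\kappa)(1+D)$. Moreover, $D=o(1)$ uniformly on $\mathcal G$, so that $-\log(1+D)\le-D+(\tfrac12+o(1))D^2$. Outside $\mathcal G$ we use (4) for the points of $\nu_\kappa$, which are independent of $P$. Since $\mathbb ED=0$ and $\mathbb ED^2=1/\mu$,

$$
\ell(1,\nu)\le-\log(1-\kappa)+\sqrt{p/\mu}+\frac{1+o(1)}{2\mu}+p(1-\log\kappa)=\frac{1+o(1)}{2m}.
$$

For the opposite direction, write $b=b_\lambda$ and $x=b+P_\lambda/\lambda-1$. We insert the bound $\log(1+x)\le x-x^2/2+x^3/3$, valid for $x>-1$, into (5):

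$$
0\le b-\tfrac12\big(b^2+\lambda^{-1}\big)+\tfrac13\big(b^3+3b\lambda^{-1}+\lambda^{-2}\big).
$$

As $b<1$, this implies $b(1+1/\lambda)\ge1/(2\lambda)-1/(3\lambda^2)$. Thus $\sigma(\lambda)\ge(1-o(1))/(2\lambda)$.

By Prop. 4, both $\sigma(M/S)$ and $\tau(S,M)$ therefore equal $(1+o(1))S/(2M)$ as $M/S\to\infty$. The first claim follows by continuity of $\sigma$.

**Bounded ratios.** By passing to subsequences, it remains to consider $S\to\infty$ with $M/S\to\lambda<\infty$. We have to show that $\limsup\tau(S,M)\le\sigma(\lambda)$.

Fix $\mu\in(0,\lambda)$ and $\kappa\in(0,1)$. Put $b=b_\mu$, $r=S^{1/4}$ and $k=\lfloor\sqrt S\rfloor$, and consider

$$
\nu=\mu\,\delta_{1/\mu}+r\,\delta_{b/r}+\nu_\kappa ,
$$

which has first moment $1+b+\kappa$. Let $P_i$ and $P_i'$ count the points of $\mathcal P_i$ from the first and second term. Take any $q\in\Delta_S$ in decreasing order, so that $q_i\le1/k$ for $i>k$. Define

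$$
Y=\sum_{i\le k}q_i\Big(\frac{P_i}{\mu}+\frac{bP'_i}{r}\Big)+\sum_{i>k}q_i\frac{P_i}{\mu},\qquad
Y_0=\sum_{i\le k}q_i\Big(\frac{P_i}{\mu}+b\Big)+\sum_{i>k}q_i .
$$

Then $Y_0\ge b$ and $\mathbb EY_0\le2$. Concavity of the logarithm and (5) give $\mathbb E\log Y_0\ge0$. Furthermore,

$$
\mathbb E(Y-Y_0)^2\le\frac1r+\frac1{k\mu}\to0 .
$$

The number of points that contribute to $Y$ is Poisson with mean $\mu S+kr=(\mu+o(1))S$. Let $\mathcal G$ be the event that this number is at most $M$ and that $Y\ge(1-\kappa)Y_0$. By Chebyshev's inequality, $\mathcal G$ fails with a probability $p$ that tends to zero uniformly in $q$.

On $\mathcal G$ we have $X(q,\nu)\ge(1-\kappa)Y_0$. Outside $\mathcal G$ we again use (4) for the independent points of $\nu_\kappa$. Since $\mathbb E[\mathbf 1_{\mathcal G^c}\log Y_0]\le\mathbb E[\mathbf 1_{\mathcal G^c}\sqrt{Y_0}]\le\sqrt{2p}$,

$$
\mathbb E\log X(q,\nu)\ge\log(1-\kappa)-\sqrt{2p}-p(1-\log\kappa).
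$$

Dividing all points by $1+b+\kappa$ gives a profile that does not depend on $q$. Hence

$$
\limsup\tau(S,M)\le\log(1+b_\mu+\kappa)-\log(1-\kappa).
$$

Now let $\kappa\to0$ and $\mu\to\lambda$. $\square$

## Appendix B: Proof of Proposition 6

It suffices to prove the claim for rational $\varepsilon\in(0,1)$, with $-\sigma(\lambda)+3\varepsilon$ as the second bound. Take $\alpha$ from (11), and put

$$
\zeta=\varepsilon^3/4,\qquad h=\lceil2/\zeta\rceil,\qquad K=h\log(2/\zeta),\qquad\rho=\zeta/(2K^2).
$$

Taking disjoint copies of a Label Cover instance preserves both the YES and the NO case. We may therefore assume that $|V|\ge L^{1/\varepsilon}$ and that $\lambda|V|$ is an integer. Put $S=|V|$ and $M=\lambda S$. Since $C=|V|L$, we have $S\ge C^{1-\varepsilon}$.

We use (7) with the single vector $q^1=(1)$, so that $\hat a_{nc}\in\{0,S\}$. By repeating rows, we form a matrix in which the rows $(1-\varepsilon)\hat a_{n\cdot}+\varepsilon$ have equal multiplicities and total frequency $\alpha$. All remaining rows consist of ones. The columns have mean one, so $\mathcal F_S\le0$. In the YES case, the vector $\pi$ of (ii) has only $S$ non-zero entries and gives $\mathcal F_S(\pi)=0$.

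Consider the NO case. We first derive a covering bound of the type proved by Feige (1998) and Feige et al. (2004). For every set $\mathcal A$ of components and a uniformly random row $n$ of (7),

$$
\Pr\big[\hat a_{nc}=0\text{ for all }c\in\mathcal A\big]\ge\exp(-|\mathcal A|/S)-\zeta. \tag{12}
$$

Condition on the edge $e$, and let $x_e=|\mathcal A_e|$. Without a collision, the probability is at least $(1-1/h)^{x_e}\ge\exp(-x_e/h)-1/h$. If $x_e>K$, then $\exp(-x_e/h)\le\zeta/2$. In both cases the probability is at least $\exp(-x_e/h)-\zeta/2$. By (iii), the remaining edges form a fraction of at most $\zeta/2$. Since $\mathbb Ex_e=h|\mathcal A|/S$, Jensen's inequality gives (12).

Now fix $\pi$, and put $\beta=T_M(\pi)$ and $Y=\sum_c\pi_c\hat a_{nc}$. Then $\mathbb EY=1$ and

$$
\mathcal F_M(\pi)\le\alpha\,\mathbb E\log(\varepsilon+Y)+(1-\alpha)\log\beta. \tag{13}
$$

For $s>0$, include each component $c$ in $\mathcal A$ independently with probability $1-\exp(-sS\pi_c)$. For a given row, the event in (12) then has probability $\exp(-sY)$. We apply concavity to the $M$ largest proportions, and $1-e^{-x}\le x$ to the others:

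$$
\mathbb E|\mathcal A|/S\le\lambda\big(1-e^{-s\beta/\lambda}\big)+s(1-\beta)=-\log\mathbb E\,e^{-sY_0},
$$

where $Y_0=1-\beta+\beta P_\lambda/\lambda$. By (12) and Jensen's inequality, $\mathbb Ee^{-sY_0}-\mathbb Ee^{-sY}\le\zeta$. This difference is also at most $s\,\mathbb EY=s$, and hence at most $\sqrt{\zeta s}$. By (2),

$$
\mathbb E\log(\varepsilon+Y)-\mathbb E\log(\varepsilon+Y_0)\le\int_0^\infty e^{-s\varepsilon}\sqrt{\zeta/s}\;ds\le2\sqrt{\zeta/\varepsilon}=\varepsilon .
$$

With $\beta'=\beta/(1+\varepsilon)$ we have $\mathbb E\log(\varepsilon+Y_0)=\log(1+\varepsilon)-\psi(\beta')$. Inserting this into (13) and using (11) gives

$$
\mathcal F_M(\pi)\le2\varepsilon-\big(\alpha\psi(\beta')-(1-\alpha)\log\beta'\big)\le-\sigma(\lambda)+3\varepsilon.\qquad\square
$$
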